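# Two Short Proofs for Learning Switching Disjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem, posed by Blum and Chalasani, of learning from labels that alternate between two unknown monotone disjunctions. Their paper has two principal theorems, one for each kind of adversary. We give simpler proofs of both, relying only on standard tail bounds.

Against a strong adversary, two calls to a two-line loop give a 1-competitive query algorithm. The additive term drops from $O(n^2\log(n/\delta))$ to $O(n\log(n/\delta))$. Against an oblivious adversary, the correlations between consecutive examples determine a line segment, and the two disjunctions can be read off its endpoints. No algorithm for mixtures or probabilistic concepts is needed, and the hypotheses are themselves disjunctions.

## 1 INTRODUCTION

A learner usually assumes that one rule accounts for all of its labels. Suppose instead that two inspectors take turns on a production line, each rejecting any item that has a defect on his own list. We see the items and the verdicts, but not who is on duty, and we would like to recover both lists.

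Blum and Chalasani [BC92] studied this problem in two models. A *strong adversary* picks the examples and the switching times while watching the learner. For this model they show (their Theorem 3) that a learner with membership queries can hold its mistakes plus queries to the number of switches plus a polynomial. Their algorithm has two different stages, analyzed separately. The first uses frequency tests to find either one concept or both, and the second finds the remaining concept. In Section 3 we replace these stages by one loop with one analysis. We keep three of their ideas: giving each concept its own random tape, charging a mistake and a query to two switches, and pairing each variable with one that is relevant to just one concept.

An *oblivious adversary* fixes the switching times before the examples are drawn at random. For this model they show (their Theorem 9) that both disjunctions can be PAC-learned in polynomial time. Their algorithm has eight steps. It filters the sample in several ways, makes up to $n+2$ calls to Kearns and Schapire's learner for probabilistic decision lists [KS90], and branches on three tests on fresh data. In Section 4 we give a three-step algorithm that computes one vector and one matrix and treats the two concepts symmetrically.

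The ingredients of Section 4 have a history. The idea of looking at an example's successor is from [BC92]. Second moments are used to find the line through two unknown centers by Freund and Mansour [FM99], and for two-state hidden Markov models by Huang et al. [HKKV16]. Following such a line as far as nonnegativity permits is the "maximal denoising" of Blanchard et al. [BFH+16], which recovers the true components under an irreducibility assumption. We have no such assumption, and we may go well past the true components. Our main observation (Lemma 3) is that for disjunctions this does no harm. Finally, keeping the variables that seldom occur in negative examples is the usual statistical method for a single disjunction [Kea98].

Later work on changing targets, such as [AW98] and [BBK00], addresses different guarantees. We know of no subsequent proof of either theorem, so our comparison is with the originals.

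## 2 NOTATION AND DEFINITIONS

Examples are vectors in $\{0,1\}^n$. The targets $c_1,c_2$ are monotone disjunctions, possibly empty or equal, and $R(c)$ is the set of variables of $c$. The example $\langle x_i\rangle$ has a 1 only in position $i$, and $\langle x_i,x_j\rangle$ has 1's only in positions $i$ and $j$. In particular $\langle x_i,x_i\rangle=\langle x_i\rangle$. Two vectors or matrices are *within $a$* of each other if corresponding entries differ by at most $a$. Throughout, $0<\epsilon,\delta<1$.

Both models are those of [BC92]. A strong adversary begins each round by choosing the *active* concept, with knowledge of all earlier rounds. The learner then either queries an example of its own, or predicts the label of one chosen by the adversary. In both cases it is told the active concept's label. The learner's *cost* is its number of mistakes plus queries. It is *1-competitive* if, with high probability, its cost never exceeds the number of switches by more than a fixed polynomial.

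An oblivious adversary first fixes the active concept for every position in the sample. The examples are then drawn independently from an unknown distribution $\mathcal D$. A *run* is a maximal block of consecutive positions with the same active concept. The learner knows $\beta_l>0$ and $\beta_u<1/2$ such that, in any sufficiently large sample, each concept

1. labels at least a $\beta_l$ fraction of the examples, and
2. has average run length at least $1/\beta_u$.

As in [BC92], the sample is taken large enough for these conditions to apply. A hypothesis $h$ is *$\epsilon$-close* to $c$ if $\Pr_{\mathcal D}[h\ne c]\le\epsilon$.

We use two standard facts. First, a binomial variable $B$ with mean $M$ satisfies the Chernoff bounds
$$\Pr[B=0]\le e^{-M},\qquad \Pr[B\ge 2M]\le e^{-M/3},\qquad \Pr[B\le M/2]\le e^{-M/8}.$$
Second, let $f$ be a function of $m$ independent variables that changes by at most $2/m$ when any one of them is changed. Then McDiarmid's inequality [McD89] gives $\Pr[|f-\mathbf E f|>a]\le 2e^{-ma^2/2}$.

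## 3 LEARNING WITH QUERIES AGAINST A STRONG ADVERSARY

The plan is to get both concepts to answer every query in a small set $Q$. We make a random query after each mistake, and trust an answer once we have heard it many times. If we ever trust two opposite answers, then both concepts have answered so many random queries that each has covered $Q$. Until then, after a short initial period, the trusted answers are those of a single concept. The adversary can prolong this situation only by switching.

**Algorithm** Collect:

*Given: $\delta$, and a set $Q$ of examples containing every $\langle x_i\rangle$. Let $L=\lceil 3\ln(6|Q|/\delta)\rceil$. An answer to a query $q$ is* confirmed *once $q$ has received that answer $2L$ times in this call.*

*Repeat until some $q\in Q$ has both answers confirmed:*

1. *Until a mistake occurs, predict with the disjunction of those $x_i$ for which the answer 1 to $\langle x_i\rangle$ is confirmed.*
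2. *Query a uniformly random member of $Q$.*

**Lemma 1** *With probability at least $1-\delta$, both of the following hold.*

*(a) If* Collect *halts, then each concept has answered every member of $Q$.*

*(b) At all times the cost of the call is at most $s+24L|Q|+2$, where $s$ is the number of switches so far during the call.*

**Proof:** Give each concept an infinite tape of independent uniform members of $Q$, and let each query be the next unread entry on the active concept's tape. The adversary commits to the active concept before the query is drawn, so this does not change the distribution of the interaction.

Let $N=L|Q|$. By the Chernoff bounds, except with probability $6|Q|e^{-L/3}\le\delta$, every $q\in Q$ occurs on each tape

- (i) at least once, but fewer than $2L$ times, among the first $N$ entries, and
- (ii) at least $2L$ times among the first $4N$ entries.

Assume this holds. The rest of the argument is deterministic.

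If both answers to $q$ are confirmed, then each concept has answered $q$ at least $2L$ times. By (i), both tapes have been read past entry $N$, and (a) follows.

For (b), one concept, say $c_1$, answers at least $4N$ of the first $8N$ queries. By (ii), all its answers are then confirmed. No opposite answer is confirmed while the loop continues. So all later predictions are made with $c_1$, and all later mistakes occur while $c_2$ is active. If there is such a mistake, the concepts differ on some $\langle x_i\rangle$. By (ii), the loop then halts no later than the $4N$th query answered by $c_2$.

Thus all but at most $12N$ completed iterations consist of a mistake under $c_2$ followed by a query under $c_1$. Any $g$ iterations of this kind cost $2g$ and require at least $2g-1$ switches. An unfinished iteration costs at most 1. The total is at most $24N+(s+1)+1$. ■

We call Collect once to find a variable that distinguishes the concepts, and again to learn them.

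**Algorithm** Collect-Twice:

*Given: $\delta$.*

1. *Run* Collect *with $\delta/2$ and $Q=\{\langle x_j\rangle:1\le j\le n\}$. Let $\langle x_k\rangle$ be the query with both answers confirmed.*
2. *Run* Collect *afresh with $\delta/2$ and $Q=\{\langle x_j\rangle,\langle x_k,x_j\rangle:1\le j\le n\}$.*
3. *Let $R(h_2)$ consist of the $x_j$ for which $\langle x_k,x_j\rangle$ never received the answer 0. Let $R(h_1)=R(h_2)\,\triangle\,S$, where $S$ consists of the $x_j$ for which $\langle x_j\rangle$ received both answers.*
4. *From now on predict with one of the disjunctions $h_1,h_2$, changing to the other after each mistake.*

**Theorem 2** *For any strong adversary switching between two monotone disjunctions, with probability at least $1-\delta$ the cost of* Collect-Twice *is at all times at most $s+O(n\log(n/\delta))$, where $s$ is the number of switches so far. The time per round is polynomial in $n$ and $\log(1/\delta)$.*

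**Proof:** With probability at least $1-\delta$, the conclusions of Lemma 1 hold for every call made. Since $|Q|\le 2n$, the calls cost at most the number of switches during them plus $O(n\log(n/\delta))$, whether or not they halt.

Suppose both halt. Name the concepts so that $x_k\in R(c_1)\setminus R(c_2)$. Then $c_1$ answers 1 to every $\langle x_k,x_j\rangle$, while $c_2$ answers 1 exactly when $x_j\in R(c_2)$. Lemma 1(a) therefore gives $h_2=c_2$. It also gives $S=R(c_1)\,\triangle\,R(c_2)$, so $h_1=c_1$.

After each mistake in Step 4 the learner holds the active concept, so any two mistakes there are separated by a switch. This proves the cost bound. The time bound holds because the learner keeps only $O(n)$ counters, each of which can stop at $2L$. ■

## 4 LEARNING AGAINST AN OBLIVIOUS ADVERSARY

Define two nonnegative vectors $u,v$ by
$$u_i=\Pr_{\mathcal D}[x_i=1,\ c_1(x)=0],\qquad v_i=\Pr_{\mathcal D}[x_i=1,\ c_2(x)=0].$$
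Given $u$, we could learn $c_1$ by keeping the variables for which $u_i$ is small. Likewise $v$ would give $c_2$.

Averaging over the sample yields only a point between $u$ and $v$. However, neighboring examples tend to be labeled by the same concept, and their covariance reveals the direction $u-v$. We start at the average and move both ways along this direction, stopping when a coordinate turns negative or we reach a preset distance.

**Algorithm** Endpoints:

*Given: $\epsilon,\delta,\beta_l,\beta_u$. Let $\gamma=\beta_l(\frac12-\beta_u)$, $T=\lceil\gamma^{-1/2}\rceil$, $\tau=\epsilon/(4n^2)$ and $\eta=\tau/(6T)$.*

1. *Draw $m\ge 18\eta^{-4}\ln(4n^2/\delta)$ examples. Let $z^t$ be the $t$-th example if its label is 0, and the zero vector otherwise. Reading indices modulo $m$, compute*
$$\hat\mu=\frac1m\sum_t z^t,\qquad A=\frac1m\sum_t z^t(z^{t+1})^{\top}-\hat\mu\hat\mu^{\top}.$$
2. *Choose $k$ to maximize $|A_{kk}|$. Let $w_i=\sqrt{|A_{ii}|}$ if $A_{ki}\ge0$, and $w_i=-\sqrt{|A_{ii}|}$ otherwise.*
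3. *Let $y(\theta)=\hat\mu+\theta w$, and compute the interval*
$$I=\{\theta\in[-T,T]:\ y_i(\theta)\ge-\tau\text{ for all }i\}.$$
*For each of its two endpoints $\theta$, output the disjunction of the $x_i$ with $y_i(\theta)\le\tau$. (Give up if $I$ is empty.)*

We first show that going past $u$ is harmless.

**Lemma 3** *Suppose $y$ is within $\tau$ of $u+\sigma(u-v)$ for some $\sigma\ge0$, and $y_i\ge-\tau$ for all $i$. Then the disjunction $h$ of the $x_i$ with $y_i\le\tau$ is $\epsilon$-close to $c_1$.*

**Proof:** If $x_i\in R(c_1)$ then $u_i=0$, so $-\tau\le y_i\le\tau-\sigma v_i$. It follows that $x_i\in R(h)$ and that $\sigma v_i\le2\tau$.

For every $j$,
$$v_j-u_j=\mathbf E\big[x_j\,(c_1(x)-c_2(x))\big]\le\Pr[c_1=1,\ c_2=0]\le\sum_{x_i\in R(c_1)}v_i .$$
Hence $\sigma(v_j-u_j)\le2n\tau$. So each $x_j\in R(h)$ has
$$u_j\le y_j+\tau+\sigma(v_j-u_j)\le 2\tau+2n\tau\le4n\tau.$$
Since $R(h)\supseteq R(c_1)$, the error of $h$ is $\Pr[h=1,\ c_1=0]\le\sum_{x_j\in R(h)}u_j\le4n^2\tau=\epsilon$. ■

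Next we identify what Step 1 estimates. Let $p$ be the fraction of positions at which $c_1$ is active, and let $\mu=pu+(1-p)v$.

**Lemma 4** *There is a $\lambda\ge\gamma$ such that, with probability at least $1-\delta$, the vector $\hat\mu$ is within $\eta^2$ of $\mu$ and $A$ is within $\eta^2$ of $\lambda(u-v)(u-v)^\top$.*

**Proof:** Let $e_t$ be 1 if $c_1$ is active at position $t$, and 0 otherwise. The $e_t$ are fixed in advance, so the $z^t$ are independent, with $\mathbf E z^t=\mu+(e_t-p)(u-v)$. Since $\sum_t(e_t-p)=0$, we get $\mathbf E\hat\mu=\mu$ and
$$\mathbf E\Big[\frac1m\sum_t z^t(z^{t+1})^\top\Big]=\mu\mu^\top+\lambda(u-v)(u-v)^\top,\qquad\text{where }\ \lambda=\frac1m\sum_t e_te_{t+1}-p^2 .$$

Let $r$ count the $t$ with $e_t=1$ and $e_{t+1}=0$. For each such $t$, including $t=m$, a run of $c_1$ ends at $t$ and a run of $c_2$ begins at $t+1$ (mod $m$). So each concept has at least $r$ runs, and the run length condition gives $r/m\le\beta_u\min(p,1-p)$. Therefore
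$$\lambda=p(1-p)-r/m\ \ge\ \min(p,1-p)\,(\tfrac12-\beta_u)\ \ge\ \gamma .$$

Changing one example moves each entry of the two averages in Step 1 by at most $2/m$. By McDiarmid's inequality, all $n+n^2$ entries are within $\eta^2/3$ of their means, except with probability $4n^2e^{-m\eta^4/18}\le\delta$. In that event $\hat\mu\hat\mu^\top$ is within $2\eta^2/3$ of $\mu\mu^\top$, since all entries lie in $[0,1]$. The lemma follows. ■

**Theorem 5** *For any distribution $\mathcal D$ and any oblivious adversary with parameters $\beta_l,\beta_u$ switching between two monotone disjunctions, with probability at least $1-\delta$ the outputs of* Endpoints *are, in some order, $\epsilon$-close to $c_1$ and $c_2$. The running time is polynomial in $n$, $1/\epsilon$, $\log(1/\delta)$, $1/\beta_l$ and $1/(\frac12-\beta_u)$.*

**Proof:** Assume the event of Lemma 4 and let $b=\sqrt\lambda\,(u-v)$, so that $A$ is within $\eta^2$ of $bb^\top$. Name the concepts so that $b_k\ge0$.

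We claim that $w$ is within $5\eta$ of $b$. For every $i$ we have $|w_i^2-b_i^2|\le\eta^2$, so $|w_i|$ and $|b_i|$ differ by at most $\eta$. This settles the coordinates with $w_ib_i\ge0$. If $w_ib_i<0$, then $A_{ki}\cdot b_kb_i\le0$, so $|b_kb_i|\le|A_{ki}-b_kb_i|\le\eta^2$. Thus $\min(|b_k|,|b_i|)\le\eta$. This gives $|w_i|=\min(|w_k|,|w_i|)\le2\eta$ and hence $|b_i|\le3\eta$, proving the claim.

For $|\theta|\le T$, it follows that $y(\theta)$ is within $\eta^2+5T\eta\le\tau$ of $\mu+\theta b$. The number $\theta_0=(1-p)/\sqrt\lambda$ lies in $[0,T]$, and $\mu+\theta_0b=u$ is nonnegative. So $\theta_0\in I$. The right endpoint $\theta$ of $I$ therefore satisfies
$$\mu+\theta b=u+\sigma(u-v)\qquad\text{with }\ \sigma=(\theta-\theta_0)\sqrt\lambda\ge0,$$
and by Lemma 3 its hypothesis is $\epsilon$-close to $c_1$. Exchanging the concepts and replacing $w$ by $-w$ shows that the left endpoint gives a hypothesis $\epsilon$-close to $c_2$.

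The sample size called for in Step 1 is $O(n^8\epsilon^{-4}\gamma^{-2}\log(n/\delta))$, and $I$ is an intersection of $n+1$ intervals, so the time is polynomial. Square roots need only be computed to within $\eta/2$, since $T\ge2$ gives $\eta^2+5.5\,T\eta\le\tau$. ■

## 5 REMARKS AND OPEN PROBLEMS

The extensions noted in [BC92] carry over. Theorem 5 applies to $k$-DNF formulas for fixed $k$, by treating each conjunction of at most $k$ literals as a variable. It applies to $k$-CNF formulas by also complementing the labels. If the switching sequence is random and independent of the examples, as with a Markov chain, we condition on it. The failure probability then grows by at most the chance that the sequence violates the conditions of Section 2.

We have not tried to optimize the sample size in Theorem 5, and we do not know whether the factor $\log n$ in Theorem 2 is needed. Both proofs depend on there being only two concepts. It would be interesting to know whether a loop like Collect can give the $(k-1)$-competitive algorithm for $k$ disjunctions that Blum and Chalasani conjectured.
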